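\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\Acal}{{\cal A}}
\newcommand{\Ccal}{{\cal C}}
\newcommand{\Fcal}{{\cal F}}
\newcommand{\Gcal}{{\cal G}}
\newcommand{\Kcal}{{\cal K}}
\newcommand{\Pcal}{{\cal P}}
\newcommand{\Qcal}{{\cal Q}}
\newcommand{\Scal}{{\cal S}}
\newcommand{\Vcal}{{\cal V}}
\newcommand{\Xcal}{{\cal X}}
\newcommand{\Ycal}{{\cal Y}}
\newcommand{\Zcal}{{\cal Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Is}{\mathsf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\pf}[1]{\medskip\noindent{\bf {\em #1}:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
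\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Alphabet Sizes of Auxiliary Variables\\ in the Berger-Tung Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme points of the canonical (Berger-Tung) inner bound need auxiliary alphabets no larger than the source alphabets. We show that no finite alphabet bound holds in general once product test channels are replaced by their mixtures, or by the channels of the Berger-Tung outer bound. We construct a finite two-encoder source with individual distortion measures for which the least sum rate of either region at zero distortion is attained by Gaussian test channels, but by no finite or countable auxiliary variables. For this source, the loss from using $N$ letters lies between two negative powers of $N$ when $N$ is large. On the other hand, for every finite problem with any number of encoders, alphabets of size polynomial in $1/\epsilon$ give all rates to within $\epsilon$. Both regions can therefore be computed to any accuracy.
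\end{abstract}

\section{Introduction}
\label{sec:intro}

A single-letter region is a union over auxiliary random variables, and it becomes a finite-dimensional object only when their alphabets are bounded. For the canonical inner bound of multiterminal source coding, which includes the Berger-Tung inner bound \cite{Berger,Tung}, Jana \cite{Jana} showed that every extreme point is generated by auxiliary variables with $|\Zcal_k|\le|\Xcal_k|$. His proof treats one test channel at a time. This is possible because the joint test channel is a product, so that $Z_k$ is conditionally independent of the other auxiliary variables given its source $X_k$. In this paper we ask how much of his conclusion depends on the product form. The mildest relaxation is to take the convex hull of the test channels, rather than of the region they generate. A further relaxation requires only that each $Z_k$, taken by itself, come from a channel with input $X_k$. This gives the Berger-Tung outer bound. We show that under either relaxation an extreme point of the closed region can require {\em uncountable} alphabets. This happens already for two finite sources with individual distortion measures and no side information.

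Both relaxed regions are known outer bounds, and both are stated without alphabet sizes in \cite{WA,KU}. The region generated by mixtures is one of those whose intersection forms the bound of Wagner and Anantharam, who remark that cardinality bounds for their variables might be found later \cite{WA}. Such hopes have been fulfilled elsewhere, notably for Marton's inner bound \cite{GA} and for an outer bound on the broadcast channel \cite{Nair}. In the opposite direction, Benger, Asoodeh and Chen \cite{BAC} showed that the information bottleneck can need $|\Xcal|+1$ letters. More recently, finite auxiliary systems were shown to be insufficient for squashed entanglement \cite{AS}, and for a new description of the broadcast capacity region \cite{BC}. We know of no earlier result of this kind for the Berger-Tung outer bound.

The absence of an alphabet bound is often taken to mean that a region cannot be computed. That is not the case here. We show that, for every finite problem, alphabets of size polynomial in $1/\epsilon$ suffice for accuracy $\epsilon$. Our example shows that some power of $1/\epsilon$ is necessary. Approximate alphabet bounds for a single auxiliary variable were given by Hirche and Winter \cite{HW}. With several variables, the obstacle is that quantizing each one may destroy information that they carry only jointly. We overcome it with the private simultaneous messages of Feige, Kilian and Naor \cite{FKN}.

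The example is built so that the excess sum rate dominates a sum of nonnegative terms. These vanish only if the posterior distributions on a part of the first source lie in an exponential family with one complex parameter, and only if the law of that parameter is invariant under an irrational rotation. A Gaussian law has this invariance. A discrete law has it only when concentrated at the origin, which the source distribution rules out.

\section{Canonical Outer Bounds}
\label{sec:def}

We use the setting of \cite{Jana}, with no encoder required to be lossless. A distribution $p(x,s,v)$ governs sources $X=(X_1,\dots,X_M)$, decoder side information $S$ and a target variable $V$. There are $L$ distortion measures $d_l:\Vcal\times\hat\Vcal_l\to[0,\infty)$. All these alphabets are finite, and logarithms are natural. A test channel $q(z|x)$ produces $Z=(Z_1,\dots,Z_M)$, with joint distribution $p(x,s,v)q(z|x)$. We write $X_T$ and $Z_T$ for the components indexed by a set $T$.

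\begin{definition}
\label{def:A}
Consider three classes of test channels with finite output alphabets:
\begin{enumerate}
\item $\Qcal_{\rm in}$, the products $\prod_k q_k(z_k|x_k)$;
\item $\Qcal_\mix$, the convex combinations of such products;
\item $\Qcal_\out$, the channels for which
\begin{equation}
\label{eq:short}
Z_k\to X_k\to X \quad\mbox{is a Markov chain for each } k.
\end{equation}
\end{enumerate}
For each class $\Qcal_\star$, let $\Acal_\star$ be the set of vectors $(R_1,\dots,R_M,D_1,\dots,D_L)$ for which some $q\in\Qcal_\star$ and some maps $\psi_l$ satisfy
\begin{align}
\label{eq:rate}
I(X;Z_T|Z_{T^c},S)&\le\sum_{k\in T}R_k, && \emptyset\ne T\subseteq\{1,\dots,M\},\\
\label{eq:dist}
\E\, d_l(V,\psi_l(Z,S))&\le D_l, && 1\le l\le L.
\end{align}
Let $\Acal_\star^{(N)}$ be the subset obtained with $|\Zcal_k|\le N$ for all $k$.
\end{definition}

Clearly $\Acal_{\rm in}\subseteq\Acal_\mix\subseteq\Acal_\out$. For a product channel, $X$ may be replaced by $X_T$ in (\ref{eq:rate}), so $\Acal_{\rm in}$ is the canonical inner bound. For $M=2$, constant $S$ and $V=X$, the set $\Acal_\out$ is the Berger-Tung outer bound, and $\Acal_\mix$ is the outer bound in \cite[Eqs.~(69)--(70)]{KU}. Both $\Acal_\mix$ and $\Acal_\out$ are convex, since a time-sharing variable can be appended to every $Z_k$.

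Every product channel is a mixture of deterministic ones. Hence $q\in\Qcal_\mix$ exactly when each $Z_k$ can be written as a function of $(X_k,W)$, for some $W$ independent of $(X,S,V)$. From now on, $\star$ stands for either `mix' or `out'.

\begin{theorem}
\label{th:main}
There are a source $(X_1,X_2)$ with $|\Xcal_1|=47$ and $|\Xcal_2|=88$, individual $\{0,1\}$-valued distortion measures $d_k(x_k,\hat x_k)$ on finite reconstruction alphabets, and a number $R^*$ such that the following hold without side information.
\begin{enumerate}
\item The minimum of $R_1+R_2$ over points $(R_1,R_2,0,0)$ in the closure of $\Acal_\star$ is $R^*$. It is attained by a mixture of product channels with uncountable alphabets.
\item If $Z_1,Z_2$ have finite or countable alphabets and satisfy (\ref{eq:short})--(\ref{eq:dist}) with $D_1=D_2=0$, then $R_1+R_2>R^*$.
\item Let $R_\star(N)$ be the infimum of $R_1+R_2$ over $(R_1,R_2,0,0)\in\Acal_\star^{(N)}$. There are $\beta_1,\beta_2>0$ such that, for all large $N$,
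$$N^{-\beta_1}\le R_\star(N)-R^*\le N^{-\beta_2}.$$
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
For this problem $\Acal_\star$ is not closed, and its closure has an extreme point that no finite or countable alphabets generate. Moreover, for every $N$ there is a strictly positive rational source distribution on the same alphabets for which, with the same distortion measures, $\Acal_\mix\not\subseteq\conv(\Acal_\out^{(N)})$.
\end{corollary}

\begin{theorem}
\label{th:approx}
Consider any problem as in Definition \ref{def:A}, and any $\epsilon>0$. Put
$$n=\prod_k|\Xcal_k|,\qquad b=\max\Big\{(\lceil n/\epsilon\rceil+1)^n,\ \prod_l|\hat\Vcal_l|^{|\Scal|}\Big\},\qquad N=(nb^n)^{2^{M-1}}.$$
Adding $\epsilon$ to each rate of a point of $\Acal_\star$, with distortions unchanged, gives a point of $\Acal_\star^{(N)}$.
\end{theorem}

For fixed alphabets, $\Qcal_\mix$ is a polytope that does not depend on $p$. The same may be assumed of $\Qcal_\out$, by using the product of the marginal channels at inputs of probability zero. Thus Theorem \ref{th:approx} reduces the evaluation of either region, to any prescribed accuracy, to a finite search.

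We prove Theorem \ref{th:approx} first, in Sec.~\ref{sec:approx}, because its main tool is needed again later. The source of Theorem \ref{th:main} is built in Sec.~\ref{sec:source}, and $R^*$ is found in Sec.~\ref{sec:decomp}. In Sec.~\ref{sec:rot} we derive the rotation invariance that excludes discrete alphabets. Two information inequalities are proved in Appendix \ref{sec:app}.

\section{Approximation with Bounded Alphabets}
\label{sec:approx}

\subsection{Masking}

The following is a form of the protocol of Feige, Kilian and Naor \cite{FKN}. We give the proof because we need the table to be random and to stay hidden. As above, $n=\prod_k|\Xcal_k|$.

\begin{lemma}
\label{le:mask}
Let $T$ be a nonempty set of encoders and $\Gcal$ a finite set. Let $G:\Xcal_T\to\Gcal$ be a random table, jointly distributed with $X$ and any other given variables. Using a new finite random variable independent of all these, one can form messages $U_k$, $k\in T$, such that:
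\begin{enumerate}
\item $U_k$ is a function of $X_k$, $G$ and the new variable, with at most $n|\Gcal|^n$ values;
\item $U_T$ determines $G(X_T)$, and the conditional law of $U_T$ given all the original variables depends only on $G(X_T)$;
\item any proper subfamily of the messages is independent of the original variables.
\end{enumerate}
\end{lemma}

\pf{Proof} Regard $\Gcal$ and each $\Xcal_k$ as cyclic groups. Fix $k_0\in T$ and put $T'=T\setminus\{k_0\}$. If $T'$ is empty, take $U_{k_0}=G(X_{k_0})$. Otherwise draw, independently and uniformly, a shift $\sigma\in\Xcal_{T'}$ and masks $B_k(j)\in\Gcal$ for $k\in T'$ and $j\in\Xcal_{T'}$. With $j^*=X_{T'}+\sigma$, define
$$U_{k_0}=\Big(G(X_{k_0},j-\sigma)+\sum_{k\in T'}B_k(j)\Big)_{j\in\Xcal_{T'}},\qquad
U_k=\Big(j_k^*,\ (B_k(j))_{j:\,j_k=j_k^*}\Big),\quad k\in T'.$$
Property 1 is clear.

Now condition on the original variables. The index $j^*$ is uniform, and so are the disclosed masks given $j^*$. Each entry $j\ne j^*$ of $U_{k_0}$ contains a mask that appears nowhere else. These entries are therefore uniform, and independent of each other and of $U_{T'}$. The entry $j^*$ equals $G(X_T)$ plus a sum of disclosed masks. This proves property 2. It also shows that the law of $U_{T'}$ does not depend on the conditioning. If instead some $U_k$ with $k\in T'$ is omitted, then $B_k$ masks every entry of $U_{k_0}$, and again the law does not depend on the conditioning. This proves property 3. \done

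\subsection{Quantization of Posterior Distributions}

\pf{Proof of Theorem \ref{th:approx}} Let $Z$ and $\{\psi_l\}$ generate the given point, and put $\nu=\lceil n/\epsilon\rceil$. For each nonempty proper subset $T$, let $A_T$ be the conditional distribution of $X$ given $Z_T$, with every entry rounded down to a multiple of $1/\nu$. For $T=\{1,\dots,M\}$, let $A_T=(\psi_l(Z,s))_{l,s}$. In each case $A_T=\phi_T(Z_T)$ for a map $\phi_T$ with at most $b$ values.

Fix a nonempty proper $T$. Let $\tau$ be the conditional distribution of $X$ given $Z_T$, and let $\bar\tau=\E[\tau|A_T]$. Given $A_T$, the entry $\tau(x)$ lies in an interval $[a,a+1/\nu]$ with $a\ge0$. Its conditional variance is thus at most $\E[(\tau(x)-a)^2|A_T]\le\bar\tau(x)/\nu$. Using the chain $Z\to X\to S$, and bounding relative entropy by $\chi^2$, we obtain
\begin{equation}
\label{eq:round}
I(X;Z_T|A_T,S)\le I(X,S;Z_T|A_T)=I(X;Z_T|A_T)=\E\,D(\tau\|\bar\tau)\le n/\nu\le\epsilon.
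\end{equation}

Next choose, for every nonempty $T$, a table $G_T$ with $G_T(X_T)=A_T$. For $\Qcal_\out$, take the table all of whose entries equal $A_T$. For $\Qcal_\mix$, write $Z_k=f_k(X_k,W)$ and take
$$G_T(x_T)=\phi_T\big((f_k(x_k,W))_{k\in T}\big),$$
so that the table is a function of $W$. Apply Lemma \ref{le:mask} to each table with independent new randomness. Let $Z'_k$ consist of the $2^{M-1}$ messages of encoder $k$. It has at most $N$ values.

For any $T$, the variable $Z'_T$ contains the complete family of messages for each nonempty $T'\subseteq T$, and a proper subfamily for every other $T'$. Hence $Z'_T$ determines $A_T$, and $(X,S,V)\to Z_T\to Z'_T$ is a Markov chain. Taking $T=\{k\}$ shows that (\ref{eq:short}) is preserved. In the case of $\Qcal_\mix$, each $Z'_k$ is a function of $X_k$, $W$ and the new randomness, so the new channel is again a mixture. In both cases $Z'\to X\to(S,V)$ is a Markov chain.

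By (\ref{eq:round}), $H(X|Z'_T,S)\le H(X|Z_T,S)+\epsilon$ for every proper $T$. Also $H(X|Z',S)\ge H(X|Z,S)$. The left side of (\ref{eq:rate}) equals $H(X|Z_{T^c},S)-H(X|Z,S)$, and so it grows by at most $\epsilon$. Finally, $(Z',S)$ determines the original reconstructions. \done

\section{Construction of the Source}
\label{sec:source}

\subsection{A Weighted Cube}

Let $\rho=(1+\sqrt{-15})/4$, so that $|\rho|=1$ and $2-\rho+2\rho^2=0$. Since $\rho+\bar\rho=1/2$ is not an algebraic integer, $\rho$ is not a root of unity. On the cube $\Ccal=\{0,1\}^5$, define
\begin{equation}
\label{eq:xi}
\xi(c)=(c_1+c_4)-\rho c_2+\rho^2(c_3+c_5),\qquad g(c)=\exp(|\xi(c)|^2).
\end{equation}
Write $\zero$ and $\one$ for the two constant vertices, and $e_1,\dots,e_5$ for the unit vectors. Then $\xi(\zero)=\xi(\one)=0$. Both $\xi$ and $g$ are constant on each pair in
$$\Pcal=\big\{\{\zero,\one\},\ \{e_1,e_4\},\ \{e_3,e_5\}\big\}.$$
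Let $\Fcal$ be the set of the 40 two-dimensional faces of $\Ccal$ whose free coordinates are consecutive modulo 5. Each vertex lies in five of them.

For $y$ in the square $\Ycal=\{0,1\}^2$, put
$$y^{(0)}=(y_1,y_2,0,0,0),\qquad y^{(4)}=(1,1-y_1,1-y_2,1,1).$$
As $y$ varies, these vertices fill two disjoint faces $F_0,F_4\in\Fcal$. From (\ref{eq:xi}),
\begin{equation}
\label{eq:turn}
\xi(y^{(0)})=y_1-\rho y_2,\qquad \xi(y^{(4)})=\rho\,\xi(y^{(0)}).
\end{equation}
We may therefore define $h(y)=g(y^{(0)})=g(y^{(4)})$.

\subsection{Source Distribution and Distortion Measures}

Each source alphabet is a disjoint union of {\em blocks}. Take three copies $\Ycal^{(m)}=\{y^{(m)}:y\in\Ycal\}$, $m=1,2,3$, of the square. The alphabet $\Xcal_1$ has blocks $\Ccal$ and $\Ycal^{(2)}$, and $\Xcal_2$ has blocks $\Ycal^{(1)}$ and $\Ycal^{(3)}$. Each alphabet also has a block $\{1,2,3\}$, called its triangle. Every new letter introduced below forms a block by itself.

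Assign weights to pairs, consisting of one letter from each alphabet, as follows.
\begin{enumerate}
\item {\em (links)} For $1\le m\le4$ and $y\in\Ycal$, the pair formed by $y^{(m-1)}$ and $y^{(m)}$ has weight $2h(y)$. The four pairs with a given $m$ make up link $m$.
\item {\em (stars)} For each of the 41 sets $F\in(\Fcal\setminus\{F_0,F_4\})\cup\Pcal$, add a new letter to $\Xcal_2$. Pair it with every $c\in F$, with weight $g(c)$.
\item {\em (padding)} Pair each letter of the cube and of the three squares with a new letter of the other alphabet. Choose the weight so that the total weight at $c\in\Ccal$ becomes $144g(c)$, and the total at $y^{(m)}$, $m=1,2,3$, becomes $144h(y)$.
\end{enumerate}
The padding weights are positive, since the earlier totals are at most $8g(c)$ and $4h(y)$. The alphabet sizes are $32+4+3+8=47$ and $8+3+41+36=88$.

Let $\theta\in(0,1)$ be a parameter, to be fixed in Lemma \ref{le:gauss}. Give each of the above pairs probability $\gamma$ times its weight, where $\gamma>0$ is chosen to make their total $\theta$. Spread the remaining probability $1-\theta$ uniformly over the six pairs $(x_1,x_2)$ of triangle letters with $x_1\ne x_2$.

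A reconstruction $\hat x_k$ is a subset of $\Xcal_k$. It is either a block other than the triangle, or a two-element subset of the triangle. Put $d_k(x_k,\hat x_k)=0$ if $x_k\in\hat x_k$, and $d_k(x_k,\hat x_k)=1$ otherwise.

Let $\Lambda_k$ be the block containing $X_k$, and let $\Lambda=(\Lambda_1,\Lambda_2)$. At zero distortion, $\Lambda$ is a function of $Z$. Each possible value of $\Lambda$ identifies exactly one link, one star, one padding pair, or the pair of triangles.

\section{Decomposition of the Sum Rate}
\label{sec:decomp}

For a nonnegative vector $u$, let $|u|$ be the sum of its entries. Put $\Hs(u)=|u|H(u/|u|)$, with $\Hs(0)=0$. For a nonnegative vector $t$ on $\Ccal$, define
$$\Phi(t)=2\Hs(t)-\sum_{F\in\Fcal}\Hs(t1_F),$$
where $1_F$ is the indicator of $F$. Note that $\Phi$ is homogeneous of degree one. For a distribution $\tau$ on $\Ccal$, let $\tau^\otimes$ be the product of its five marginals.

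\begin{lemma}
\label{le:han}
Every distribution $\tau$ on $\Ccal$ satisfies $8\Phi(\tau)\ge D(\tau\|\tau^\otimes)$. If $\tau=\tau^\otimes$, then $\Phi(\tau)=0$.
\end{lemma}

\begin{lemma}
\label{le:tri}
Let $X=(X_1,X_2)$ be uniform on the ordered pairs of distinct elements of $\{1,2,3\}$. Suppose that discrete variables $Z=(Z_1,Z_2)$ satisfy (\ref{eq:short}), and that $Z$ determines, for each $k$, a two-element set containing $X_k$. Then
$$72\,I(X;Z)-I(X_1;Z_1)-I(X_2;Z_2)\ge72\ln2.$$
\end{lemma}

Both proofs are in Appendix \ref{sec:app}.

\subsection{Least Sum Rate: Lower Bound}

Consider a test channel that satisfies (\ref{eq:short}) and has finite or countable alphabets. Let $q_1,q_2$ be its marginal channels. For a nonnegative vector $u$ on $\Xcal_k$, put
$$\Is_k(u)=\Hs(u)-\sum_z\Hs\big(u\,q_k(z|\cdot)\big).$$
This is $|u|$ times the mutual information across $q_k$ under the input distribution $u/|u|$. For $z\in\Zcal_1$ and $c\in\Ccal$, write $t_z(c)=g(c)q_1(z|c)$. The definitions give
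\begin{equation}
\label{eq:faces}
\sum_{F\in\Fcal}\Is_1(g1_F)-2\Is_1(g)=\sum_z\Phi(t_z)-\Phi(g).
\end{equation}

Let $Y$ have distribution $h/|h|$. For $0\le m\le4$, let $i_m$ be $|h|$ times the mutual information between $Y$ and the output of $q_k$ on input $Y^{(m)}$. Here $k=1$ for even $m$, and $k=2$ for odd $m$. In particular, $i_0=\Is_1(g1_{F_0})$ and $i_4=\Is_1(g1_{F_4})$.

Conditioned on link $m$, the source pair consists of $Y^{(m-1)}$ and $Y^{(m)}$. Let $j_m$ be $|h|I(Y;Z_1,Z_2)$ under this conditioning. By (\ref{eq:short}), we have $j_m\ge\max\{i_{m-1},i_m\}$. Hence every term of
\begin{equation}
\label{eq:Delta}
\Delta=\sum_{z\in\Zcal_1}\Phi(t_z)+\sum_{P\in\Pcal}\Is_1(g1_P)+\sum_{m=1}^4(2j_m-i_{m-1}-i_m)
\end{equation}
is nonnegative. Finally, define $R^*$ by
\begin{equation}
\label{eq:Rstar}
71R^*=72H(\Lambda)-H(\Lambda_1)-H(\Lambda_2)+72(1-\theta)\ln2-72\gamma\Phi(g).
\end{equation}

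\begin{lemma}
\label{le:lower}
If such a test channel satisfies (\ref{eq:rate}) and has zero distortions, then
$$71(R_1+R_2)\ \ge\ 72I(X;Z)-I(X;Z_1)-I(X;Z_2)\ \ge\ 71R^*+72\gamma\Delta.$$
\end{lemma}

\pf{Proof} The rate conditions read
\begin{equation}
\label{eq:three}
R_1\ge I(X;Z)-I(X;Z_2),\quad R_2\ge I(X;Z)-I(X;Z_1),\quad R_1+R_2\ge I(X;Z).
\end{equation}
Adding the first two to 70 times the third gives the first inequality.

Since $Z$ determines $\Lambda$ and (\ref{eq:short}) holds,
\begin{equation}
\label{eq:labels}
I(X;Z)=H(\Lambda)+I(X;Z|\Lambda),\qquad I(X;Z_k)\le H(\Lambda_k)+I(X_k;Z_k|\Lambda_k).
\end{equation}
Write $I_\triangle$ for mutual information conditioned on the sources lying in the triangles. Padding pairs contribute nothing to $I(X;Z|\Lambda)$. Discarding $Z_2$ on each star, we get
\begin{equation}
\label{eq:joint}
I(X;Z|\Lambda)\ge\gamma\Big[2\sum_{m=1}^4j_m+\sum_{F\in\Fcal\cup\Pcal}\Is_1(g1_F)-i_0-i_4\Big]+(1-\theta)I_\triangle(X;Z).
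\end{equation}
By the choice of padding weights,
\begin{equation}
\label{eq:single}
\sum_{k=1}^2I(X_k;Z_k|\Lambda_k)=144\gamma\big[\Is_1(g)+i_1+i_2+i_3\big]+(1-\theta)\sum_{k=1}^2I_\triangle(X_k;Z_k).
\end{equation}
Subtract (\ref{eq:single}) from 72 times (\ref{eq:joint}), and use (\ref{eq:faces}) and Lemma \ref{le:tri}. This yields
\begin{equation}
\label{eq:cond}
72I(X;Z|\Lambda)-\sum_{k=1}^2I(X_k;Z_k|\Lambda_k)\ge72\gamma\big[\Delta-\Phi(g)\big]+72(1-\theta)\ln2.
\end{equation}
Combining this with (\ref{eq:labels}) and (\ref{eq:Rstar}) proves the second inequality. \done

\subsection{Least Sum Rate: Upper Bound}

\begin{lemma}
\label{le:gauss}
For some $\theta\in(0,1)$, a mixture of product channels with uncountable alphabets attains sum rate $R^*$ at zero distortion. Channels in $\Qcal_\mix$ approach the same rate pair at zero distortion.
\end{lemma}

\pf{Proof} We take $Z_k=(\Lambda_k,U_k)$, where $U_k$ is a function of $X_k$ and of common randomness independent of the sources. On one-letter blocks, $U_k$ is constant.

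On the triangles, draw a uniform linear order of $\{1,2,3\}$. Let $G(x_1,x_2)$ be this order if $x_1$ precedes $x_2$ in it, and its reverse otherwise. Let $U_1,U_2$ be the messages of Lemma \ref{le:mask}. Given $X$, the order $G(X)$ is uniform among the three in which $X_1$ precedes $X_2$. Its first two elements contain $X_1$, and its last two contain $X_2$. So the distortions vanish, $I_\triangle(X;Z)=\ln2$, and $I_\triangle(X_k;Z_k)=0$.

On the other blocks, draw a complex Gaussian variable $\Omega$ with density $\pi^{-1}\exp(-|\omega|^2)$, and put
$$U_k=\begin{cases}
\xi(c)+\Omega, & X_k=c\in\Ccal\setminus F_4,\\
\xi(c)+\rho\Omega, & X_k=c\in F_4,\\
\xi(y^{(0)})+\Omega, & X_k=y^{(m)},\ m=1,2,3.
\end{cases}$$
The computation in Lemma \ref{le:lower} applies, with sums over $z$ replaced by integrals. We claim that $\Delta=0$.

Since $\rho\Omega$ has the same law as $\Omega$, the law of $U_1$ given $c$ is Gaussian with mean $\xi(c)$ for every $c\in\Ccal$. It is therefore the same at both members of each pair in $\Pcal$, and the second sum in (\ref{eq:Delta}) vanishes. Further,
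$$t_z(c)=\pi^{-1}g(c)\exp(-|z-\xi(c)|^2)=\pi^{-1}\exp(-|z|^2)\exp\big(2\re(\bar z\xi(c))\big).$$
This is a product over the coordinates of $c$, because $\xi$ is linear. (It is the Hubbard-Stratonovich representation of $g$.) So the first sum vanishes, by Lemma \ref{le:han}. Lastly, $U_1=U_2$ on links 1, 2 and 3, while $U_1=\rho U_2$ on link 4 by (\ref{eq:turn}). Thus $j_m=i_{m-1}=i_m$, and the claim follows.

Equality holds in (\ref{eq:labels}), since $Z_k$ contains $\Lambda_k$. It holds in (\ref{eq:joint}), since $Z_2$ is constant on each star. By the values of $I_\triangle$ found above, it also holds in (\ref{eq:cond}). Consequently, for every $\theta$,
\begin{equation}
\label{eq:equal}
72I(X;Z)-I(X;Z_1)-I(X;Z_2)=71R^*.
\end{equation}

The channel does not depend on $\theta$. Hence $I(X;Z)-I(X;Z_1)-I(X;Z_2)$ is a continuous function of $\theta\in[0,1]$. At $\theta=0$ it equals $\ln2$. At $\theta=1$, equality in (\ref{eq:cond}) shows that it equals
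$$-I(\Lambda_1;\Lambda_2)-71I(X;Z|\Lambda)-72\gamma\Phi(g).$$
This is negative, because $j_1>0$. Fix $\theta\in(0,1)$ at which the function vanishes. Then the rates $R_k=I(X;Z_k)$ satisfy all three conditions in (\ref{eq:three}) with equality, and (\ref{eq:equal}) gives $R_1+R_2=R^*$.

Finally, quantize the complex values of $U_1$ and $U_2$ by a refining sequence of finite partitions that generates the Borel sets. The resulting channels belong to $\Qcal_\mix$ and have zero distortions. By martingale convergence of the posterior distributions of $X$, the three mutual informations in (\ref{eq:three}) converge to their unquantized values. \done

\section{Rotation Invariance Properties}
\label{sec:rot}

It remains to bound $\Delta$ from below. In this section $\|\cdot\|$ is the $\ell_1$ norm. All constants, including those implied by $O(\cdot)$, are independent of the test channel.

\subsection{A Complex Parameter}

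Let $\Sigma$ be the compact set of product distributions on $\Ccal$ that are constant on each pair in $\Pcal$.

\begin{lemma}
\label{le:sigma}
Let $\tau\in\Sigma$. If $\tau(\zero)=0$, then $\tau(\one)=\tau(e_1)=0$. If $\tau(\zero)>0$, there is a unique $\zeta(\tau)\in\mathbb C$, depending continuously on $\tau$, such that
\begin{equation}
\label{eq:expfam}
\tau(c)=\tau(\zero)\exp\re\big(\overline{\zeta(\tau)}\,\xi(c)\big),\qquad c\in\Ccal.
\end{equation}
\end{lemma}

\pf{Proof} We have $\tau(\one)=\tau(\zero)$ and $\tau(e_1)^2=\tau(e_1)\tau(e_4)=\tau(\zero)\tau(e_1+e_4)$. This gives the first claim.

A product distribution that is positive at $\zero$ and $\one$ is positive everywhere. In that case $\ln(\tau(c)/\tau(\zero))=\sum_m\ell_mc_m$, where $\ell_1=\ell_4$, $\ell_3=\ell_5$ and $\sum_m\ell_m=0$. These linear forms make up a real space of dimension two. The map $\zeta\mapsto\re(\bar\zeta\xi(\cdot))$ takes values in this space, and it is injective because $1$ and $\rho$ span $\mathbb C$ over $\mathbb R$. It is therefore an isomorphism. \done

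\subsection{Approximate Invariance}

We use the \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}. It states that if $\varphi,\chi\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $\chi$ vanishes wherever $\varphi$ does, then $\chi\le K\varphi^a$ for some $K$ and some $a\in(0,1]$.

\begin{lemma}
\label{le:inv}
There are constants $\alpha,\delta,K>0$ and $r\ge1$ with the following property. Suppose that a test channel with finite or countable alphabets satisfies (\ref{eq:short}) and has $\Delta\le\delta$. Then there is a finite, purely atomic measure $\mu$ on $\mathbb C$, with at most $|\Zcal_1|$ atoms, such that
\begin{equation}
\label{eq:mass}
\mu\{1/r\le|\zeta|\le r\}\ge\delta
\end{equation}
and
\begin{equation}
\label{eq:inv}
\Big|\int f(\zeta)\,d\mu-\int f(\bar\rho\zeta)\,d\mu\Big|\le K\Delta^\alpha
\end{equation}
for every 1-Lipschitz $f:\mathbb C\to[0,1]$ that vanishes for $|\zeta|\ge r+1$.
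\end{lemma}

\pf{Proof} We may assume $\Delta\le1$. Ignore letters with $t_z=0$, and put $\tau_z=t_z/|t_z|$. Note that $\sum_zt_z=g$.

{\em Definition of $\mu$.} On distributions over $\Ccal$, consider
$$\varphi(\tau)=\|\tau-\tau^\otimes\|+\sum_{\{c,c'\}\in\Pcal}|\tau(c)-\tau(c')|.$$
Its zero set is $\Sigma$. By Pinsker's inequality and Lemma \ref{le:han}, $\sum_z|t_z|\,\|\tau_z-\tau_z^\otimes\|^2\le16\Delta$. For $P=\{c,c'\}\in\Pcal$, Pinsker's inequality and $\Is_1(g1_P)\le\Delta$ give
$$\sum_z|t_z(c)-t_z(c')|=g(c)\,\|q_1(\cdot|c)-q_1(\cdot|c')\|=O(\sqrt\Delta).$$
By the Cauchy-Schwarz inequality, it follows that $\sum_z|t_z|\varphi(\tau_z)=O(\sqrt\Delta)$.

Let $\tilde\tau_z$ be a point of $\Sigma$ nearest to $\tau_z$, and put $\tilde t_z=|t_z|\tilde\tau_z$. Apply the \L ojasiewicz inequality with $\chi$ the distance to $\Sigma$, and then Jensen's inequality. For a constant $\alpha\in(0,1/2]$, we obtain
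\begin{equation}
\label{eq:near}
\sum_z\|t_z-\tilde t_z\|=O(\Delta^\alpha).
\end{equation}
For each $z$ with $\tilde t_z(\zero)>0$, let $\mu$ place mass $\tilde t_z(\zero)$ at $\zeta(\tilde\tau_z)$. The total mass is at most $|g|$.

{\em Proof of (\ref{eq:mass}).} Consider the compact set
$$\Kcal=\{\tau\in\Sigma:\ \tau(e_1)-\tau(\zero)\ge1/(2|g|)\}.$$
By Lemma \ref{le:sigma}, every $\tau\in\Kcal$ has $\tau(\zero)>0$ and $\zeta(\tau)\ne0$. Choose $r\ge1$ such that $\tau(\zero)\ge1/r$ and $1/r\le|\zeta(\tau)|\le r$ on $\Kcal$.

We have $g(e_1)-g(\zero)=\exp(1)-1>1$. Hence, if $\delta$ is small enough, (\ref{eq:near}) gives $\sum_z(\tilde t_z(e_1)-\tilde t_z(\zero))\ge1$. Letters with $\tilde\tau_z\notin\Kcal$ contribute at most $1/2$ to this sum. The sum of $|t_z|$ over the remaining letters is therefore at least $1/2$. They give the annulus a mass of at least $1/(2r)$, which proves (\ref{eq:mass}) once $\delta\le1/(2r)$.

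{\em Proof of (\ref{eq:inv}).} For $a_1,a_2>0$, put $\tilde f(a_1,a_2)=f(\zeta)$, where $\zeta$ is the solution of $\re\bar\zeta=\ln a_1$ and $\re(-\bar\zeta\rho)=\ln a_2$. Put $\tilde f=0$ if $a_1a_2=0$. The function $\tilde f$ vanishes unless $|\ln a_1|,|\ln a_2|\le r+1$, and its Lipschitz constant is $O(1)$. For a nonnegative vector $u$ on $\Ycal$, define
$$\hat f(u)=u(00)\,\tilde f\left(\frac{u(10)}{u(00)},\frac{u(01)}{u(00)}\right),$$
with $\hat f(u)=0$ if $u(00)=0$. This function is continuous and homogeneous of degree one. Where $u(00)>0$, it is locally Lipschitz, and its partial derivatives are almost everywhere $\tilde f-a_1\partial_1\tilde f-a_2\partial_2\tilde f$, $\partial_1\tilde f$, $\partial_2\tilde f$ and $0$. These are bounded, so the Lipschitz constant of $\hat f$ is $O(1)$.

For $0\le m\le4$, let $\pi_m$ be the (random) posterior distribution of $Y$ in the experiment that defines $i_m$. Conditioning on link $m$ couples $\pi_{m-1}$ and $\pi_m$. If $\pi'$ is the posterior distribution given both outputs on that link, then
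$$2j_m-i_{m-1}-i_m=|h|\,\E\big[D(\pi'\|\pi_{m-1})+D(\pi'\|\pi_m)\big].$$
By Pinsker's inequality, $\E\|\pi_{m-1}-\pi_m\|=O(\sqrt\Delta)$. Summing over the four links gives $|\E\hat f(\pi_0)-\E\hat f(\pi_4)|=O(\sqrt\Delta)$.

For a vector $t$ on $\Ccal$ and $m\in\{0,4\}$, write $t^{[m]}(y)=t(y^{(m)})$. By homogeneity, $|h|\,\E\hat f(\pi_m)=\sum_z\hat f(t_z^{[m]})$. In view of (\ref{eq:near}),
\begin{equation}
\label{eq:ends}
\Big|\sum_z\hat f(\tilde t_z^{\,[0]})-\sum_z\hat f(\tilde t_z^{\,[4]})\Big|=O(\Delta^\alpha).
\end{equation}
If $\tilde t_z(\zero)=0$, then $\tilde t_z(\one)=0$, and both terms with index $z$ vanish. Otherwise (\ref{eq:expfam}) and (\ref{eq:turn}) show that
$$\hat f(\tilde t_z^{\,[0]})=\tilde t_z(\zero)f(\zeta(\tilde\tau_z)),\qquad
\hat f(\tilde t_z^{\,[4]})=\tilde t_z(\zero)f(\bar\rho\,\zeta(\tilde\tau_z)).$$
Thus (\ref{eq:ends}) is (\ref{eq:inv}). \done

\subsection{Loss due to Discrete Alphabets}

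For the quantitative statement, we need a standard consequence of the theory of linear forms in logarithms. As $\rho$ is algebraic, of modulus one, and not a root of unity, there is $\beta_0>0$ such that
\begin{equation}
\label{eq:baker}
|\rho^j-1|\ge(2j)^{-\beta_0},\qquad j\ge1.
\end{equation}
This follows from \cite[Thm.~3.1]{Baker}, applied to the nonzero form $j\log\rho-2j'\log(-1)$ with $j'$ an integer, $|j'|\le j$.

\begin{lemma}
\label{le:gap}
Every test channel that satisfies (\ref{eq:short}) and has finite or countable alphabets has $\Delta>0$. Further, there is $\beta>0$ such that $\Delta\ge N^{-\beta}$ whenever, in addition, $|\Zcal_1|\le N$ and $N\ge2$.
\end{lemma}

\pf{Proof} We may assume $\Delta\le\delta$, provided that $2^{-\beta}\le\delta$. Take $\mu$ from Lemma \ref{le:inv}, and an atom $\zeta_0$ with $1/r\le|\zeta_0|\le r$. For $0<\eta\le1$, put
$$f_j(\zeta)=\max\{\eta-|\zeta-\rho^j\zeta_0|,\,0\},\qquad j\ge0.$$
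These functions are admissible in (\ref{eq:inv}), and $f_j(\bar\rho\zeta)=f_{j+1}(\zeta)$. Hence
\begin{equation}
\label{eq:walk}
\eta\,\mu\{\zeta_0\}\le\int f_0\,d\mu\le\int f_j\,d\mu+jK\Delta^\alpha.
\end{equation}

Suppose that $\Delta=0$. Dividing by $\eta$ and letting $\eta\to0$ gives $\mu\{\rho^j\zeta_0\}\ge\mu\{\zeta_0\}>0$ for all $j$. The points $\rho^j\zeta_0$ are distinct, so this contradicts the finiteness of $\mu$.

Now suppose that $|\Zcal_1|\le N$. By (\ref{eq:mass}), we can choose $\zeta_0$ with $\mu\{\zeta_0\}\ge\delta/N$. Take $\eta=(2N)^{-\beta_0}/(2r)$. By (\ref{eq:baker}), the $N+1$ open discs of radius $\eta$ about $\zeta_0,\rho\zeta_0,\dots,\rho^N\zeta_0$ are disjoint. One of them contains no atom. For its index $j\le N$, (\ref{eq:walk}) gives $\eta\delta/N\le NK\Delta^\alpha$. This proves the second claim. \done

\pf{Proof of Theorem \ref{th:main}} Fix $\theta$ as in Lemma \ref{le:gauss}. Part 2 and the lower bound in part 3 follow from Lemmas \ref{le:lower} and \ref{le:gap}.

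For the upper bound in part 3, Lemma \ref{le:gauss} gives a point of $\Acal_\mix$ with zero distortions and sum rate at most $R^*+\epsilon$. By Theorem \ref{th:approx}, $R_\out(N)\le R_\mix(N)\le R^*+3\epsilon$ as soon as $N$ exceeds a fixed polynomial in $1/\epsilon$.

For part 1, in view of Lemma \ref{le:gauss}, it remains to show that taking the closure does not bring the sum rate below $R^*$. Let $(R_1,R_2,D_1,D_2)\in\Acal_\out$. Let $A$ equal $X$ when either reconstruction has distortion one, and a blank symbol otherwise. Append to $Z_1,Z_2$ the messages of Lemma \ref{le:mask} for the table all of whose entries equal $A$. This preserves (\ref{eq:short}) and each $I(X;Z_k)$, raises $I(X;Z)$ by at most $H(A)$, and permits zero distortions. By (\ref{eq:three}) and Lemma \ref{le:lower}, $R_1+R_2+2H(A)\ge R^*$. Since $A$ is blank with probability at least $1-D_1-D_2$, we have $H(A)\to0$ as $D_1+D_2\to0$. \done

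\pf{Proof of Corollary \ref{cor:main}} In the closure of $\Acal_\star$, the points with $D_1=D_2=0$ and $R_1+R_2=R^*$ form a nonempty compact face. This face contains an extreme point of the closure. By part 2 of Theorem \ref{th:main}, finite or countable alphabets generate none of its points.

For the last claim, Carath\'eodory's theorem and time sharing give $\conv(\Acal_\out^{(N)})\subseteq\Acal_\out^{(5N)}$ for any source distribution. For our source, $R_\out(5N)>R^*$ by part 3 and monotonicity in $N$. So some $q\in\Qcal_\mix$ generates a point $P\notin\Acal_\out^{(5N)}$.

Let strictly positive rational distributions $p_j$ converge to our source. Under $p_j$, the same channel $q$ and the same decoder generate points $P_j\to P$. Suppose that infinitely many $P_j$ belonged to the respective sets $\Acal_\out^{(5N)}$. Along a subsequence, the corresponding channels would converge and the decoders would be constant. Conditions (\ref{eq:short})--(\ref{eq:dist}) pass to the limit, so $P$ would belong to $\Acal_\out^{(5N)}$. This is a contradiction. \done

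\begin{remark}
The source in Theorem \ref{th:main} has zero entries, and its distortion measures are not Hamming. We do not know whether finite alphabets suffice for each fixed strictly positive source, or for binary sources under Hamming distortion. We have not determined the exact exponent in part 3. We also make no claim about the full intersection that defines the bound of \cite{WA}.
\end{remark}

\appendix

\section{Proofs of Lemmas \ref{le:han} and \ref{le:tri}}
\label{sec:app}

The nonnegativity of $\Phi$ is an inequality of Han's type; see \cite{MT}. We follow the usual proof and keep track of the slack.

\pf{Proof of Lemma \ref{le:han}} Let $C=(C_1,\dots,C_5)$ have distribution $\tau$. With indices modulo 5,
$$\Phi(\tau)=2H(C)-\sum_{m=1}^5H\big(C_m,C_{m+1}\,\big|\,C_{\{m,m+1\}^c}\big).$$
This vanishes when the coordinates are independent. In general, for $1\le i<j\le5$, the chain rule and removal of conditioning give
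$$H\big(C_i,C_j\,\big|\,C_{\{i,j\}^c}\big)\le H(C_i|C_1,\dots,C_{i-1})+H(C_j|C_1,\dots,C_{j-1}).$$
Over the five consecutive pairs, the right sides add up to $2H(C)$. For the pair $\{1,2\}$, the slack is $I(C_1,C_2;C_3,C_4,C_5)$. This quantity is therefore at most $\Phi(\tau)$, and by cyclic symmetry so are its four shifts. Hence
\begin{align*}
I(C_2;C_1,C_3,C_4,C_5)&=I(C_2;C_1)+I(C_2;C_3,C_4,C_5|C_1)\\
&\le I(C_2,C_3;C_4,C_5,C_1)+I(C_1,C_2;C_3,C_4,C_5)\ \le\ 2\Phi(\tau).
\end{align*}
The same bound holds for every coordinate in place of $C_2$. It follows that
$$D(\tau\|\tau^\otimes)=\sum_{m=2}^5I(C_m;C_1,\dots,C_{m-1})\le8\Phi(\tau),$$
as required. \done

\pf{Proof of Lemma \ref{le:tri}} Let $X_3$ be the element of $\{1,2,3\}$ other than $X_1$ and $X_2$. Given $Z=z$, there are $a$ and $a'$ such that $X_1\ne a$ and $X_2\ne a'$. We claim that
\begin{equation}
\label{eq:third}
\ln3-H(X|Z=z)\ge\tfrac13\big[\ln3-H(X_3|Z=z)\big].
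\end{equation}
If $a\ne a'$, let $a''$ be the remaining element. The possible values of $X$ are $(a',a)$, $(a',a'')$ and $(a'',a)$. They have distinct values of $X_3$, so the two entropies are equal and at most $\ln3$. If $a=a'$, only two values of $X$ are possible, and the left side is at least $\ln(3/2)\ge\frac13\ln3$. This proves (\ref{eq:third}). Averaging over $z$ gives
\begin{equation}
\label{eq:third2}
I(X;Z)-\ln2\ge\tfrac13I(X_3;Z)\ge\tfrac13I(X_3;Z_k),\qquad k=1,2.
\end{equation}

Let $\tau$ be the conditional distribution of $X_k$ given a value of $Z_k$. By (\ref{eq:short}), that of $X_3$ is $\tau'=(1-\tau)/2$. Let $u$ be uniform on three letters. The $\chi^2$ bound gives $D(\tau\|u)\le3\|\tau-u\|_2^2$. On the segment from $u$ to $\tau'$, all entries are at most $1/2$, so the Hessian of negative entropy is at least twice the identity. Thus
$$D(\tau'\|u)\ge\|\tau'-u\|_2^2=\tfrac14\|\tau-u\|_2^2\ge\tfrac1{12}D(\tau\|u).$$
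Averaging gives $I(X_3;Z_k)\ge\frac1{12}I(X_k;Z_k)$. By (\ref{eq:third2}), $36\,[I(X;Z)-\ln2]\ge I(X_k;Z_k)$. Adding over $k=1,2$ completes the proof. \done

\end{document}
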